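\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title[Persistent orientations of rigid formations]{Every rigid formation has a persistent orientation in the plane, but not in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether each distance constraint of a rigid formation of autonomous agents can be entrusted to one of its two agents so that the formation is persistent. In graph terms, the question is whether every generically rigid graph has a persistent orientation. We first show that this is so in the plane. The orientation can be found in polynomial time, and its three degrees of freedom can be placed at will, with at most two per agent. We then show, by merging complete formations, that the answer is negative in every dimension $d\geq 3$, even for graphs of arbitrarily high connectivity. Deciding whether a persistent orientation exists is NP-hard for each fixed $d\geq 3$. Finally, we prove that a rigid graph on $n$ vertices in dimension $d$, however dense, has a persistent orientation once at most $c_dn$ suitable edges are discarded. The best constant $c_d$ is zero for $d=2$, lies between $1/2$ and $8$ for $d=3$, and is asymptotic to $d^2/4$ as $d\to\infty$.
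\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A group of autonomous vehicles can hold its shape while moving by regulating some of the distances between its members. The regulated distances form the edges of a graph whose vertices are the agents. The graph is \emph{rigid} when, for almost all positions, keeping these distances constant during a continuous move keeps all the others constant too. Large formations are often assembled by linking smaller ones, and are then called \emph{meta-formations} \cite{AYFH,HYFA}.

In many applications only one of the two agents concerned looks after a given distance. Each edge is then directed away from the agent in charge, and rigidity is no longer enough, since the legitimate moves of some agents may leave another with constraints that it cannot meet simultaneously. The directed graphs that are rigid and free from this defect are called \emph{persistent}. The notion is due to Hendrickx, Anderson, Delvenne and Blondel \cite{HADB} in the plane, and was extended to higher dimensions in \cite{YHFAB}. In a persistent formation in $\R^d$, every agent with more than $d$ constraints may retain any $d$ of them, without consulting the others, and the shape is still maintained.

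A designer usually starts from an undirected rigid graph and must decide who is in charge of each edge. Whether this can always be done so as to obtain a persistent graph is a question that goes back to \cite{HADB}. The answer is known to be positive for minimally rigid graphs \cite{HADB}, and for special families such as complete graphs and wheels \cite{FYA}. Bang-Jensen and Jord\'an \cite{BJ} studied related orientation problems in the plane, and showed that the existence of an \emph{acyclic} persistent orientation can be tested in polynomial time. Recently, Theran, Zelazo, Dewar and Schulze \cite{TZDS} proved that every rigid graph has an \emph{admissible} orientation, a spectral property that does not imply persistence. To our knowledge, the original question has remained open in every dimension $d\geq2$. The difficulty lies in the redundant edges. It also appears in the work of Hendrickx, Yu, Fidan and Anderson on meta-formations \cite{HYFA}, whose criteria apply when no connecting edge leaves an agent with more than $d$ constraints.

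In this paper, we settle the question in all dimensions. In the plane, every rigid graph has a persistent orientation, which can be computed in polynomial time. One may prescribe either the agents holding the degrees of freedom or the directions inside one persistent sub-formation. For $d\geq3$ the answer is negative, and no connectivity assumption restores it: seven complete formations linked in a row already give a counterexample. Deciding whether a persistent orientation exists is then NP-hard, even for the edge-optimal mergings of \cite{HYFA}. We also measure the extent of the failure. A number of discarded edges proportional to the number of agents always suffices, and the worst-case number per agent is asymptotic to $d^2/4$. Our starting point is the view taken in \cite{HYFA}, where a connecting edge consumes a degree of freedom of the sub-formation that it leaves. In the plane a sub-formation can supply these degrees of freedom wherever they are requested, and in space it sometimes cannot.

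Section \ref{sec:review} collects the facts that we need on rigidity and persistence. Section \ref{sec:2D} deals with planar formations, and Section \ref{sec:3D} with formations in three or more dimensions. Concluding remarks are given in Section \ref{sec:concl}, and the proof of the asymptotic estimate is completed in the Appendix.

\section{Review of Rigidity and Persistence}\label{sec:review}

\subsection{Rigidity}

All graphs are simple, $d\geq2$ is the dimension, and $D=d(d+1)/2$. Give each vertex $v$ a position $p_v\in\R^d$. A \emph{motion} is an assignment of velocities $m_v\in\R^d$ such that
\[
(p_u-p_v)^T(m_u-m_v)=0\qquad\text{for every edge } uv.
\]
The matrix of this linear system is the rigidity matrix. The \emph{trivial} motions are those induced by the $D$-dimensional space of infinitesimal translations and rotations. Unless stated otherwise, positions are generic, and $r(F)$ denotes the rank of the rows corresponding to an edge set or subgraph $F$. A graph $G$ on $n\geq d$ vertices satisfies $r(G)\leq dn-D$, and is \emph{rigid} when equality holds. It is \emph{minimally rigid} if its rows are moreover independent. Complete graphs on fewer than $d$ vertices also count as rigid.

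We use elementary matroid terminology \cite{Oxley}. A \emph{circuit} is a minimal dependent set of edges, identified with the subgraph that it forms. A \emph{bridge} is an edge lying in no circuit, that is, an edge whose deletion lowers the rank. The following facts are standard \cite{Whiteley}.
\begin{itemize}
\item[(R1)] The rank at any particular positions is at most the generic rank.
\item[(R2)] Adding a vertex of degree $j$ raises the rank by at least $\min(j,d)$.
\item[(R3)] A rigid graph has the same motions as the complete graph on its vertices. A complete graph has only trivial motions at any positions that affinely span $\R^d$. The complete graph $K_{d+2}$ is a circuit.
\end{itemize}

Following \cite{HYFA}, a \emph{merging} consists of disjoint rigid graphs $G_i$, the \emph{meta-vertices}, and of a set $E_M$ of edges between different meta-vertices, which we call \emph{links}. A rigid merging $G$ is \emph{edge-optimal} if all its links are bridges, or equivalently if
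\begin{equation}\label{eq:optimal}
r(G)=\sum_i r(G_i)+|E_M|.
\end{equation}
In that case, a spanning subgraph of $G$ is rigid if and only if it contains all the links and a rigid spanning subgraph of each meta-vertex.

It will be convenient to hold part of a formation still. A \emph{pinned graph} $H$ has a set $W$ of \emph{free} vertices, a set $X$ of \emph{fixed} vertices, and no edge inside $X$. Its motions are required to vanish on $X$. We write $\rho(F)$ for the rank of the rows of $F$ restricted to the columns of $W$, and bridges of pinned graphs are defined with respect to $\rho$. Fact (R1) holds for $\rho$, and so does (R2) when the added vertex is free. We say that $H$ is \emph{anchored} if its only motion is zero, that is, if $\rho(H)=d|W|$.

If $|X|\geq d$ and $K$ is a rigid graph on $X$, then for every edge set $F$ of $H$,
\begin{equation}\label{eq:pin}
r(K\cup F)=r(K)+\rho(F).
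\end{equation}
Indeed, every motion of $K\cup F$ is in a unique way the sum of a trivial motion and of a motion vanishing on $X$. In particular, $K\cup H$ is rigid if and only if $H$ is anchored.

Given a graph $G$ and a function $f$ from its vertices to the non-negative integers, let $G_f$ be the pinned graph in which the vertices of $G$ are free and each $v$ is joined to $f(v)$ new fixed vertices, all distinct. The next lemma is a form of the classical fact that $D$ well-placed bars immobilize a rigid body (see \cite{Tay}).

\begin{lem}\label{lem:anchor}
Let $G$ be rigid in $\R^d$ with at least $d+1$ vertices. Then $G_f$ is anchored if the list of non-zero values of $f$ is one of the following, each of which has sum $D$:\\
(i) $(d,d-1,\dots,1)$;\\
(ii) $(1,\dots,1)$, with $D$ entries;\\
(iii) $(d,d-1,\dots,4,2,1,1,1,1)$, with $d+2$ entries, where $d\geq3$.
\end{lem}

\begin{proof}
By (R3) we may take $G$ complete, and by (R1) we may choose the positions. Let $q_0,\dots,q_d$ be the vertices of a simplex. In a trivial motion, the component of the velocity along a line is the same at all points of that line. If it vanishes for all $D$ lines $q_iq_j$, then every $q_i$ is at rest and the motion is zero. It therefore suffices to place the vertices of $G$ so that they affinely span $\R^d$, and to share out these lines so that each $v$ receives $f(v)$ lines through $p_v$. The fixed neighbors of $v$ are then put on those lines.

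For (i), put the vertex with value $i$ at $q_i$, give it the lines $q_iq_j$ with $j<i$, and put a further vertex at $q_0$. For (ii), use the midpoints of the edges of the simplex. For (iii), treat the values $i\geq4$ as in (i). A vertex at $q_3$ then receives $q_3q_1$ and $q_3q_2$, vertices at $q_0,q_1,q_2$ receive $q_0q_1,q_1q_2,q_2q_0$ respectively, and a vertex at the midpoint of $q_0q_3$ receives the last line.
\end{proof}

\subsection{Persistence}

A \emph{selection} of a directed graph is a spanning subgraph obtained by keeping exactly $\min(d,d^+(v))$ of the edges leaving each vertex $v$, where $d^+(v)$ is the out-degree. We use persistence only through the following criterion, proved in \cite{HADB} for $d=2$ and in \cite{YHFAB} in general.

\begin{thm}[\cite{HADB,YHFAB}]\label{thm:crit}
A directed graph is persistent in $\R^d$ if and only if all its selections are rigid in $\R^d$.
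\end{thm}

An \emph{orientation} of a graph gives one direction to each of its edges. The number of \emph{degrees of freedom} (DOFs) of a vertex $v$ is $\max(0,d-d^+(v))$, and a vertex of out-degree $0$ is a \emph{leader}. In $\R^3$, a persistent graph has the stronger property of \emph{structural persistence} exactly when it has at most one leader \cite{YHFAB}.

Theorem \ref{thm:crit} has a consequence that we use repeatedly. If a spanning subgraph of a rigid graph $G$ is oriented persistently, then each bridge of $G$ belongs to every selection. Hence \emph{each bridge is present and leaves a vertex of out-degree at most $d$}.

We call an orientation of a pinned graph \emph{consistent} if no edge leaves a fixed vertex and every selection is anchored. All free vertices then have out-degree at least $d$, and the remark on bridges applies unchanged.

\section{Persistent Orientation of 2D Formations}\label{sec:2D}

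\subsection{Rigidity}

A vertex of a rigid graph is \emph{removable} if its deletion leaves a rigid graph. Likewise, a free vertex of an anchored graph is removable if its deletion leaves an anchored graph. For example, a free vertex with only fixed neighbors is removable. An anchored graph is \emph{reduced} if it has at least one free vertex, no removable vertex, and no bridge joining two free vertices. The planar case rests on the following undirected statement.

\begin{thm}\label{thm:noreduced}
In $\R^2$, no anchored graph is reduced.
\end{thm}

The proof requires a lemma on \emph{M-connected} graphs. These are the graphs with at least two edges and no isolated vertex in which any two edges lie in a common circuit. The union of two M-connected graphs with a common edge is M-connected. The edges of a graph without bridges are partitioned into maximal M-connected subgraphs, its \emph{M-components}, and the rank of any edge set is the sum of the ranks of its intersections with them \cite{Oxley}.

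In $\R^2$, Laman's theorem \cite{Laman} implies that M-connected graphs are rigid, and that a circuit on $n$ vertices has $2n-2$ edges (see \cite{JJ}). By (R2), M-connected graphs have minimum degree at least $3$. A circuit therefore has at least four vertices of degree $3$. Moreover, a vertex of degree $3$ in an M-connected graph is removable: deleting one of its edges does not lower the rank, and deleting the other two lowers it by $2$.

The proof of the lemma uses ear decompositions, a tool developed for the planar rigidity matroid by Jackson and Jord\'an \cite{JJ}. The degree count in part (i) follows their approach.

\begin{lem}\label{lem:four}
Let $C$ be M-connected in $\R^2$.\\
(i) If $K$ is an M-connected subgraph with $V(K)\neq V(C)$, then $C$ has a removable vertex outside $V(K)$.\\
(ii) $C$ has at least four removable vertices.
\end{lem}

\begin{proof}
We first describe an \emph{ear step}. Let $K$ be an M-connected subgraph of $C$ and $e$ an edge outside $K$. Take a circuit $Z$ containing $e$ and an edge of $K$. In the matroid obtained by contracting $E(K)$, the set $Z\setminus E(K)$ is a union of circuits. Let $P$ be one of them containing $e$. Then $P=Z'\setminus E(K)$ for some circuit $Z'$ of $C$. As a proper subset of $Z$, the set $P$ is independent in $C$, so $Z'$ meets $E(K)$. Thus $K\cup P$ is M-connected, contains $e$, and has rank $r(K)+|P|-1$.

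(i) Starting from $K$, perform ear steps until the subgraph first spans $C$. Let the last step lead from $K_1$ to $K_2=K_1\cup P$, and let $U=V(C)\setminus V(K_1)$. Both graphs are rigid, so $|P|=2|U|+1$. If $|U|=1$, the vertex of $U$ has degree $3$ in $K_2$. If $|U|\geq2$, let $b$ be the number of edges of $K_2$ between $U$ and $V(K_1)$. The rigidity of $K_2$ gives
\[
2|V(C)|-3\leq(2|U|-3)+(2|V(K_1)|-3)+b,
\]
so $b\geq3$. The degrees in $K_2$ of the vertices of $U$ then sum to at most $2|P|-b<4|U|$, and again one of them is $3$. This vertex is removable in $K_2$, and hence in $C$.

(ii) Suppose that all removable vertices lie in a set $R$ of three vertices, and let $n=|V(C)|$. By (i), every M-connected subgraph containing $R$ spans $C$. Its vertices of degree $3$ are then removable in $C$, so it has at most three of them. In particular, no circuit contains all of $R$.

Take a circuit through two vertices of $R$, and perform an ear step with an edge at the third. We obtain a spanning M-connected subgraph $K$ with $2n-1$ edges. For each edge $e$, the graph $K-e$ has $2n-2$ edges and rank $2n-3$, and so contains exactly one circuit. Thus each edge is missed by exactly one circuit of $K$, and each vertex by at most one. Every circuit misses a vertex of $R$, so $K$ has at most three circuits. It has more than one, and if it had only two they would be edge-disjoint, contrary to M-connectivity. Hence $K$ has exactly three circuits $Z_1,Z_2,Z_3$.

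Let $U_i$ be the set of vertices missed by $Z_i$. These sets are non-empty and disjoint, and no edge of $K$ joins two of them. Each edge lies in exactly two circuits, so
\[
\sum_{i=1}^3\bigl(2(n-|U_i|)-2\bigr)=2(2n-1),
\]
which gives $\sum_i|U_i|=n-2$. Let $z,z'$ be the two remaining vertices. Since all degrees are at least $3$, we have $|U_i|\geq2$. The edges of $K$ inside $U_i$ form a proper subset of each $Z_j$ with $j\neq i$, so there are at most $2|U_i|-3$ of them. The number of edges incident to $z$ or $z'$ is thus at least
\[
(2n-1)-\bigl(2(n-2)-9\bigr)=12.
\]
The other $n-2$ degrees therefore sum to at most $4n-2-12=4(n-2)-6$. So $K$ has at least six vertices of degree $3$, a contradiction.
\end{proof}

The theorem follows by comparing the four removable vertices of each M-component with its three DOFs.

\begin{proof}[Proof of Theorem \ref{thm:noreduced}]
Suppose that $H$ is reduced. After adding isolated fixed vertices, we may assume $|X|\geq4$. Let $L$ be the set of bridges of $H$, each of which has exactly one free end. Let $J$ be the union of $H-L$ and of the complete graph $K$ on $X$. The graph $K$ is M-connected, so by \eqref{eq:pin} $J$ has no bridge. It has no isolated vertex either, since such a vertex would have only fixed neighbors in $H$ and would be removable.

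Let $C_0,C_1,\dots,C_k$ be the M-components of $J$, with $K\subseteq C_0$, and let $\mu(v)\geq1$ be the number of them containing $v$. Computing $r(J)$ in two ways, we get
\[
\sum_{i=0}^k\bigl(2|V(C_i)|-3\bigr)=2|W\cup X|-3-|L|,
\]
that is,
\begin{equation}\label{eq:count}
2\sum_v(\mu(v)-1)+|L|=3k.
\end{equation}

If $k=0$, then $L$ is empty, and Lemma \ref{lem:four}(i) gives a vertex outside $X$ that is removable in $J$. By \eqref{eq:pin} it is removable in $H$, a contradiction.

If $k\geq1$, Lemma \ref{lem:four}(ii) gives at least $4k$ pairs $(v,i)$ with $i\geq1$ and $v$ removable in $C_i$. At most $2\sum_v(\mu(v)-1)$ of these pairs have $\mu(v)\geq2$. In the other pairs $v$ is free, because $X\subseteq V(C_0)$, and at most $|L|$ of them have $v$ incident to $L$. By \eqref{eq:count}, some pair has $\mu(v)=1$ and $v$ incident to no edge of $L$. All the edges of $H$ at $v$ then lie in $C_i$, so $r(J-v)=r(J)-2$. Using \eqref{eq:pin} and restoring the bridges, we obtain $\rho(H-v)=\rho(H)-2$. So $v$ is removable in $H$, again a contradiction.
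\end{proof}

\subsection{Persistence}

We come to the main result for planar formations.

\begin{thm}\label{thm:plane}
Let $G=(V,E)$ be rigid in $\R^2$, with $|V|\geq3$.\\
(i) For every $f:V\to\{0,1,2\}$ with $\sum_vf(v)=3$, there is a persistent orientation of $G$ in which each vertex $v$ has exactly $f(v)$ DOFs.\\
(ii) Every persistent orientation of an induced subgraph $G[X]$ with $|X|\geq2$ extends to a persistent orientation of $G$ with no edge from $X$ to $V\setminus X$.\\
In both cases the orientation can be computed in polynomial time.
\end{thm}

We prove the two lemmas needed in any dimension, as they also serve in Section \ref{sec:3D}. For an anchored graph $H$, let $\lambda(H)$ be the least number of edges whose deletion leaves a graph with a consistent orientation. We put $\lambda(H)=\infty$ if there is no such set of edges, a case that Section \ref{sec:discard} will rule out. A graph without free vertices has $\lambda=0$.

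\begin{lem}\label{lem:reduce}
Let $H$ be anchored in $\R^d$.\\
(a) If $v$ is removable, then $\lambda(H)\leq\lambda(H-v)$.\\
(b) Let $e$ be a bridge joining two free vertices. For at least one end $u$ of $e$, the graph $H'$ obtained by replacing $e$ with an edge from $u$ to a new fixed vertex $x$ is anchored. For such an end $\lambda(H)\leq\lambda(H')$, and the bridges of $H'$ are $ux$ and the bridges of $H$ other than $e$.
\end{lem}

\begin{proof}
(a) Take a consistent orientation of a spanning subgraph of $H-v$, and direct all the edges at $v$ away from $v$. There are at least $d$ of them, since $H$ is anchored. A selection now consists of an anchored spanning subgraph of $H-v$ and of $d$ edges at $v$. It is anchored by (R2).

(b) The motions of $H-e$ are the multiples of a single motion $m$, which violates the equation of $e$. Hence $m_u\neq0$ for some end $u$ of $e$. For a generic $p_x$, the motion $m$ also violates the equation of $ux$, so $H'$ is anchored. Whenever $H'$ is anchored, $ux$ is a bridge of $H'$, because $H'-ux=H-e$. The graphs $H$ and $H'$ thus have the same circuits, which gives the statement on bridges.

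Now take a consistent orientation of a spanning subgraph of $H'$. Each of its selections $B$ contains $ux$, and the motions of $B-ux$ are exactly the multiples of $m$. Replace $ux$ by $e$, directed away from $u$. The new selections are the graphs $B-ux+e$, and they are all anchored.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $G$ and $f$ be as in Lemma \ref{lem:anchor}, with $\lambda(G_f)$ finite. After the deletion of $\lambda(G_f)$ suitable edges, $G$ has a persistent orientation in which each vertex $v$ has exactly $f(v)$ DOFs.
\end{lem}

\begin{proof}
Let $G$ have $n$ vertices. Delete $\lambda(G_f)$ edges from $G_f$ and orient the rest consistently. The $D$ edges with a fixed end are bridges, since $r(G)=dn-D$. They are therefore present, and their free ends have out-degree exactly $d$. Remove them. Each $v$ now has $f(v)$ DOFs, and each selection is obtained from an anchored graph by removing $D$ edges. It thus has rank $dn-D$, and Theorem \ref{thm:crit} applies.
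\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
By Theorem \ref{thm:noreduced}, one of the two operations of Lemma \ref{lem:reduce} applies to any anchored graph in $\R^2$ that has a free vertex. Each operation lowers the sum of the number of free vertices and the number of edges between them. Hence $\lambda(H)=0$ for every anchored graph $H$.

The non-zero values of $f$ in (i) are $(2,1)$ or $(1,1,1)$, so (i) follows from Lemma \ref{lem:transfer}. For (ii), delete the edges inside $X$ and declare $X$ fixed. Since $G[X]$ is rigid, the resulting graph $H$ is anchored by \eqref{eq:pin}. Combine a consistent orientation of $H$ with the given orientation of $G[X]$. Every selection is then the union of a rigid graph on $X$ and of an anchored graph, and is rigid by \eqref{eq:pin}.

The construction uses at most $|V|+|E|$ operations. By \eqref{eq:pin}, each can be found with polynomially many evaluations of $r$, which the pebble game \cite{JH} performs in polynomial time.
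\end{proof}

Part (ii) says that a persistent formation with at least two agents can absorb any group of new agents without altering its own constraints, provided that the enlarged graph is rigid. Theorem \ref{thm:plane} also provides meta-formations that can be split and re-merged with no reassignment of the constraints.

\begin{prop}\label{prop:meta}
Every edge-optimal rigid merging in $\R^2$ has an orientation in which the merged graph and all the meta-vertices are persistent.
\end{prop}

\begin{proof}
The statement is trivial with fewer than three vertices. Otherwise, take a persistent orientation of the merged graph. A vertex left by a link has out-degree at most $2$, because links are bridges. Any selection of a meta-vertex is therefore the restriction of a selection of the merged graph, and is rigid by \eqref{eq:optimal}.
\end{proof}

\section{Persistent Orientation of 3D and Higher-Dimensional Formations}\label{sec:3D}

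\subsection{Rigid meta-formations that cannot be made persistent}

A meta-formation needs about $D$ links per meta-vertex. A complete meta-vertex whose agents have at most one link each can only be relied upon to maintain $2d-1$ of them. These two numbers agree for $d=2$, but the second is smaller for every $d\geq3$.

\begin{thm}\label{thm:connected}
For every $d\geq3$ and every $t$, there is a $t$-connected graph that is rigid in $\R^d$ and has no persistent orientation.
\end{thm}

\begin{proof}
We may assume $t\geq D$. Take seven disjoint copies $G_1,\dots,G_7$ of $K_{2t}$. For $i\leq6$, join $G_i$ to $G_{i+1}$ by $t$ links, so that no vertex is incident to two links. The merged graph is $t$-connected. It is rigid by Lemma \ref{lem:anchor}(ii) and \eqref{eq:pin}, applied to one copy after another.

Consider any orientation. Suppose that $s$ vertices of $G_i$ are each left by fewer than $d$ edges of $G_i$. Counting the edges among them gives $s(s-1)/2\leq s(d-1)$, so $s\leq2d-1$. Choose a selection in which all the other vertices keep only edges of their own meta-vertex. It contains at most $7(2d-1)$ links, and $7(2d-1)<3d(d+1)=6D$ for $d\geq3$. With $n=14t$, its rank is thus less than
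\[
\sum_i r(G_i)+6D=(dn-7D)+6D=dn-D.
\]
This selection is not rigid, so the orientation is not persistent.
\end{proof}

Counterexamples also occur among edge-optimal mergings, so that Proposition \ref{prop:meta} fails for $d\geq3$. To build them we use the following observation.

\begin{lem}\label{lem:base}
Let $G$ be an edge-optimal rigid merging with a minimally rigid meta-vertex $G_0$ on at least $d$ vertices. In any persistent orientation of a spanning subgraph of $G$, at most $D$ links leave $G_0$.
\end{lem}

\begin{proof}
All the edges at the vertices of $G_0$ are bridges. They are therefore present, and these vertices have out-degree at most $d$. The edges of $G_0$ already contribute $d|V(G_0)|-D$ to the sum of their out-degrees.
\end{proof}

Let $d\geq3$. Consider an edge-optimal rigid merging of such a graph $G_0$, called the \emph{base}, of copies of $K_{d+2}$, called \emph{blocks}, and of single vertices. By \eqref{eq:optimal} and (R3), a spanning subgraph is rigid exactly when it misses no edge outside the blocks and at most one edge of each block.

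Given an orientation, call a vertex of a block its \emph{source} if the edges leaving it are precisely its $d+1$ edges in the block. A block has at most one source. Theorem \ref{thm:crit} shows that
\begin{equation}\label{eq:source}
\begin{array}{c}
\text{the orientation is persistent if and only if}\\
\text{every vertex of out-degree larger than $d$ is a source.}
\end{array}
\end{equation}
A block has $d(d+2)-D+1$ edges. In a persistent orientation it is thus left by at most $D$ links, and by $D$ links only if it has a source.

An \emph{absorber} is a block whose links are $D$ edges to distinct vertices of the base, distributed as in Lemma \ref{lem:anchor}(iii). Each of its vertices carries a link, and the links at a source enter the block. Hence in a persistent orientation \emph{every absorber is entered by a link leaving the base}.

\begin{prop}\label{prop:threshold}
A rigid graph in $\R^d$ with $n\geq d$ vertices and at most $dn$ edges has a persistent orientation. For every $d\geq3$, there is an edge-optimal rigid merging with $dn+1$ edges, $n$ being its number of vertices, that has none.
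\end{prop}

\begin{proof}
In the first case, the graph is a minimally rigid graph with at most $D$ additional edges. Every vertex set $Y$ thus induces at most $d|Y|$ edges. By Hakimi's theorem \cite{Hakimi}, this condition guarantees an orientation with all out-degrees at most $d$. Such an orientation is its own only selection, and is persistent.

For the second statement, attach $D+1$ absorbers to a base on $D$ vertices. By Lemma \ref{lem:anchor} and \eqref{eq:pin}, the merging is rigid and satisfies \eqref{eq:optimal}. It has $dn-D+(D+1)$ edges. A persistent orientation would have $D+1$ links leaving the base, contrary to Lemma \ref{lem:base}.
\end{proof}

In $\R^3$ this example has $41$ vertices. We next show that the obstruction cannot be detected in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
For every fixed $d\geq3$, it is NP-hard to decide whether a rigid graph in $\R^d$ has a persistent orientation. This holds even for edge-optimal rigid mergings of one minimally rigid graph, copies of $K_{d+2}$ and single vertices.
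\end{thm}

\begin{proof}
The following problem is NP-complete \cite{Gonzalez}: given $k$ elements and $k$ triples of elements, each element lying in exactly three triples, decide whether some of the triples partition the elements.

\emph{Construction.} The base consists of a complete graph on $g_1,\dots,g_d$ and of further vertices, each joined to $g_1,\dots,g_d$. The vertices of every block are named $a_4,\dots,a_d,b_1,b_2,b_3,u,w$. Each $a_i$ has $i$ links to the base and each $b_j$ has one, which makes $D-3$ links per block. We use the following meta-vertices.
\begin{itemize}
\item $D$ absorbers, in which $u$ has two links to the base and $w$ has one. Of the $D$ links at these vertices $w$, exactly $d+1-i$ end at $g_i$, for $1\leq i\leq d$.
\item One block $B_T$ for each triple $T$, whose vertices $u,w$ are written $u_T,w_T$.
\item Two single vertices $e^+,e^-$ for each element $e$, with respectively $d-1$ and $d-2$ links to the base.
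\end{itemize}
For each $e\in T$ we add the links $e^+u_T$ and $e^-w_T$. Apart from those ending at the $g_i$, all links to the base end at distinct further vertices.

\emph{Rigidity.} Delete the edges of the base and fix its vertices. The absorbers are anchored by Lemma \ref{lem:anchor}. The incidence graph of elements and triples is regular and bipartite, so there is a bijection $e\mapsto T(e)$ with $e\in T(e)$. Put two base neighbors of $e^+$ at the positions of the two vertices $u_T$ with $e\in T\neq T(e)$. Put one base neighbor of $e^-$ at the position of $w_{T(e)}$. Keep all other positions generic.

In any motion, the velocity of $e^+$ is then orthogonal to the two links $e^+u_T$ with $T\neq T(e)$, and that of $e^-$ is orthogonal to the link $e^-w_{T(e)}$. These links therefore constrain the blocks as if $e^+$ and $e^-$ were fixed. Each $u_T$ has two such links and each $w_T$ has one, so all blocks are at rest by Lemma \ref{lem:anchor}(iii). Every $e^{\pm}$ now has neighbors at rest in $d$ independent directions, and is at rest too.

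By (R1) and \eqref{eq:pin}, the merging is rigid. It has $D^2$ links at the absorbers and
\[
k(D-3)+6k+k(2d-3)=kD+2kd
\]
other links. This is $D$ per block and $d$ per single vertex, so \eqref{eq:optimal} holds and \eqref{eq:source} applies.

\emph{From an orientation to a partition.} Take a persistent orientation. By Lemma \ref{lem:base}, the absorbers account for all the links leaving the base. Each of the $kD+2kd$ other links thus leaves a block $B_T$ or a single vertex. It follows that exactly $D$ links leave each $B_T$ and exactly $d$ leave each single vertex.

So $B_T$ has a source. This is $u_T$ or $w_T$, as the other vertices are left by links to the base. Moreover, exactly three of the six links at $u_T$ and $w_T$ leave $B_T$. Hence the three links at $u_T$ all enter $u_T$ if it is the source, and all leave it otherwise. Each $e^+$ is left by exactly one link not going to the base. The triples $T$ for which $u_T$ is the source therefore partition the elements.

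\emph{From a partition to an orientation.} In the base, direct $g_i$ towards $g_j$ for $j<i$, and the further vertices towards the $g_i$. Direct the links at the $g_i$ away from the base, and all other links at the base towards it. Every vertex of the base then has out-degree $d$.

As sources, take $w$ in the absorbers, $u_T$ if $T$ belongs to the partition, and $w_T$ otherwise. In each block, let $o$ be the one of $u,w$ that is not the source, and direct its two or three links outwards. Direct each vertex of the list $a_d,\dots,a_4,o$ towards the earlier ones. Direct $b_1,b_2,b_3$ towards all vertices of this list, and cyclically among themselves. The out-degree of $a_i$ is $(d-i)+i$, that of $b_j$ is $(d-2)+1+1$, and that of $o$ is at most $(d-3)+3$. Those of $e^+$ and $e^-$ are $(d-1)+1$ and $(d-2)+2$. By \eqref{eq:source}, the orientation is persistent.
\end{proof}

The last orientation has no leader. In $\R^3$, Theorem \ref{thm:hard} therefore also holds for structural persistence.

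\subsection{Recovering persistence by discarding edges}\label{sec:discard}

A persistent orientation can always be obtained by keeping only a minimally rigid subgraph, but this may discard a quadratic number of edges. A linear number turns out to be enough. Let $c_d$ be the infimum of the numbers $c$ such that every rigid graph in $\R^d$ with $n\geq d+1$ vertices has a persistent orientation after the deletion of at most $cn$ suitable edges. Theorem \ref{thm:plane} shows that $c_2=0$.

\begin{thm}\label{thm:discard}
For every $d\geq3$,
\[
\frac{(d-1)(d-2)}{4}\leq c_d\leq\frac{3d(d+1)}{4}-1.
\]
Moreover, $c_d=(1+o(1))\,d^2/4$ as $d\to\infty$. The upper bounds can be achieved with $d$ prescribed vertices having respectively $d,d-1,\dots,1$ DOFs and all others having none. In $\R^3$ the graph obtained is then structurally persistent.
\end{thm}

For the upper bounds we continue the process of Section \ref{sec:2D} when it reaches a reduced graph, at the price of deleting some edges. For a set $S$ of free vertices, let $e(S)$ be the number of edges with at least one end in $S$.

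\begin{lem}\label{lem:pay}
Let $H$ be anchored and $S\subseteq W$. By deleting $e(S)-(\rho(H)-\rho(H-S))$ edges and applying the operations of Lemma \ref{lem:reduce}, one can turn $H$ into an anchored graph whose free vertices are $W\setminus S$, all intermediate graphs being anchored.
\end{lem}

\begin{proof}
Delete edges at $S$ that are not bridges, one at a time, until none is left. Exactly $\rho(H)-\rho(H-S)$ edges remain at $S$. Apply Lemma \ref{lem:reduce}(b) to those joining two free vertices. The vertices of $S$ now have only fixed neighbors, and Lemma \ref{lem:reduce}(a) removes them.
\end{proof}

To find a set $S$ that is cheap to remove, we estimate the rank along a random ordering of the vertices. This technique is due to Vill\'anyi \cite{Villanyi}, and was developed further in \cite{JJV}.

For a set $A$ of edges at a free vertex $v$, put
\[
\rho_v(A)=\rho\bigl(E(H-v)\cup A\bigr)-\rho(H-v).
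\]
By (R2), $\rho_v(A)\geq\min(d,|A|)$. Given an ordering of $W$, let $A_v$ be the set of edges joining $v$ to fixed vertices or to earlier free vertices. Add the sets $A_v$ one after another. By submodularity, adding $A_v$ raises the rank by at least $\rho_v(A_v)$. Therefore
\begin{equation}\label{eq:order}
\sum_{v\in W}\rho_v(A_v)\leq d|W|.
\end{equation}

A \emph{cut} of an anchored graph is a minimal set of edges whose deletion lowers $\rho$. The cuts of size one are the bridges. For $s\geq2$, we say that $H$ is \emph{$s$-reduced} if it is reduced and all its other cuts have at least $s$ edges. Thus $2$-reduced means reduced.

In a reduced graph every bridge has a fixed end. We \emph{mark} one bridge at each free vertex that has any. For $Z\subseteq W$ and $v\in W\setminus Z$, let $\delta_v$ be the number of neighbors of $v$ in $W\setminus Z$, and let
\[
y_v=\max\bigl(0,\ d-\text{number of unmarked edges from $v$ to }X\cup Z\bigr).
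\]
If $y_v>0$, then $v$ has at most $d-y_v+1$ neighbors in $X\cup Z$.

\begin{lem}\label{lem:random}
Let $H$ be $s$-reduced, $\theta=s/(s+1)$ and $Z\subseteq W$. Order $W$ by listing $Z$ first, and then $W\setminus Z$ in uniformly random order. For every $v\in W\setminus Z$,
\[
\mathbb{E}\,\rho_v(A_v)\geq d+\theta-\frac{\binom{y_v+1}{2}+\theta y_v}{\delta_v+1}.
\]
\end{lem}

\begin{proof}
Write $y=y_v$ and $\delta=\delta_v$. The number $j$ of neighbors in $W\setminus Z$ that precede $v$ is uniform on $\{0,\dots,\delta\}$. The unmarked edges of $A_v$ already give $\rho_v(A_v)\geq d-\max(0,y-j)$, and the expectation of this quantity is at least $d-\binom{y+1}{2}/(\delta+1)$. A marked edge at $v$ always belongs to $A_v$ and, being a bridge, adds $1$ to the rank. This proves the lemma if $v$ is incident to a bridge.

Suppose that it is not. The event $j\geq y$ has probability at least $1-y/(\delta+1)$. Condition on this event and on the first $y$ neighbors of $v$ in $W\setminus Z$. The edges to these neighbors, together with $d-y$ edges to $X\cup Z$ chosen in advance, form a set $F\subseteq A_v$ with $\rho_v(F)=d$.

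Let $Q$ be the set of edges $e$ at $v$ with $\rho_v(F\cup\{e\})=d+1$. Then $\rho(H-Q)=\rho(H-v)+d$, which is less than $\rho(H)$ because $v$ is not removable. So $Q$ contains a cut, and $|Q|\geq s$. If an edge of $Q$ goes to $X\cup Z$, it lies in $A_v$. Otherwise, $v$ and the other ends of the edges of $Q$ are still in uniformly random relative order, and $A_v$ meets $Q$ with probability at least $\theta$. When $A_v$ meets $Q$ we have $\rho_v(A_v)\geq d+1$. This adds at least $\theta(1-y/(\delta+1))$ to the previous bound, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discard}]
For the lower bound, take a minimally rigid graph $G_0$ on $D$ vertices and $k$ copies of $K_D$, each joined to $G_0$ by $D$ disjoint links. By Lemma \ref{lem:anchor}(ii) and \eqref{eq:pin}, this is an edge-optimal rigid merging on $(k+1)D$ vertices. Orient a spanning subgraph persistently. By Lemma \ref{lem:base}, at least $k-D$ copies are left by all their links. Every vertex of such a copy is left by a bridge, and so by at most $d-1$ edges of the copy. The number of edges deleted from this copy is therefore at least
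\[
\frac{D(D-1)}{2}-D(d-1)=D\,\frac{(d-1)(d-2)}{4}.
\]
Letting $k\to\infty$ gives the lower bound.

For the upper bounds, we apply Lemma \ref{lem:transfer} with the values $(d,d-1,\dots,1)$. It then suffices to bound $\lambda(H)$ for anchored graphs $H$. We claim that $\lambda(H)\leq(3D/2-1)|W|$, and argue by induction on $|W|$. By Lemma \ref{lem:reduce}, we may assume that $H$ is reduced.

Use Lemma \ref{lem:random} with $s=2$ and $Z=\varnothing$. By \eqref{eq:order}, some $v$ has $\mathbb{E}\,\rho_v(A_v)\leq d$. For this vertex $y_v>0$ and
\[
\delta_v+1\leq\tfrac32\tbinom{y_v+1}{2}+y_v\leq\tfrac32D+y_v.
\]
Its degree is at most $\delta_v+d-y_v+1\leq3D/2+d$. Since $v$ is not removable, $\rho(H)-\rho(H-v)\geq d+1$. Lemma \ref{lem:pay} with $S=\{v\}$ thus eliminates $v$ at the cost of at most $3D/2-1$ edges, which completes the induction.

The sharper bound $\lambda(H)\leq(1+o(1))\,d^2|W|/4$ is proved in the Appendix.
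\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the dimensions $d\geq2$ in which the constraints of every rigid formation can be made unilateral and persistent. This is possible in the plane, because each M-component has four removable vertices and only three DOFs to accommodate. It is not possible for $d\geq3$, where recognizing the favorable graphs is NP-hard, but discarding a number of edges linear in the number of agents is always sufficient.

Several questions remain. The lower bound $(d-1)(d-2)/4$ on $c_d$ is exact for $d=2$ and asymptotically exact for large $d$. We do not know whether it is exact in general, and in particular whether $c_3=1/2$. All our counterexamples contain $K_{d+2}$, and it would be useful to know whether triangle-free rigid graphs in $\R^3$ always have a persistent orientation. Finally, Theorem \ref{thm:hard} leaves open whether the orientation problem for general graphs belongs to NP when $d\geq3$.

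\appendix
\section*{Appendix}

We finish here the proof of Theorem \ref{thm:discard} by showing that $\lambda(H)\leq(1+o(1))\,d^2|W|/4$, uniformly over all anchored graphs $H$. Fix $\alpha\in(0,1/4)$ and an integer $s>1/\alpha$, so that $\theta=s/(s+1)>1/(1+\alpha)$. Put
\[
\tau=(1+\alpha)D,\qquad h=d+\left\lceil\frac{(1+\alpha)\tau}{2-4\alpha}\right\rceil.
\]

\begin{lem}\label{lem:sparse}
If $d$ is large enough in terms of $\alpha$ and $s$, then every $s$-reduced graph in $\R^d$ has a non-empty set $S\subseteq W$ with $e(S)<h|S|$.
\end{lem}

\begin{proof}
Suppose not, and let $n=|W|$. By Hall's theorem, we can allot to each free vertex $h$ of its edges, no edge being allotted twice. We construct an ordering that violates \eqref{eq:order}. Its first part $Z$ is chosen greedily and the rest at random.

Start with $Z=\varnothing$. Write $z_v=y_v+\sqrt d$, and let $N(v)$ be the set of neighbors of $v$ in $W\setminus Z$. As long as some $v\in W\setminus Z$ satisfies
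\begin{equation}\label{eq:greedy}
\sum_{u\in N(v)}y_u\geq\tau z_v,
\end{equation}
append $v$ to $Z$ and update all quantities. The sum $\sum_{u\in W\setminus Z}\binom{y_u+1}{2}$ is initially at most $Dn$, and each step lowers it by at least the left side of \eqref{eq:greedy}. The values of $z_v$ at the times when the vertices $v$ are appended thus sum to at most $Dn/\tau=n/(1+\alpha)$. For such a vertex, $\rho_v(A_v)\geq d-y_v$ with $y_v$ taken at that time. Hence
\begin{equation}\label{eq:Z}
|Z|\leq\frac{n}{\sqrt d},\qquad\sum_{v\in Z}\rho_v(A_v)\geq d|Z|-\frac{n}{1+\alpha}.
\end{equation}

From now on all quantities refer to the final set $Z$, and sums range over vertices or edges inside $W\setminus Z$. Inequality \eqref{eq:greedy} fails for every $v$. Multiplying by $z_v^{\alpha-1}$ and summing, we obtain
\begin{equation}\label{eq:edges}
\sum_{\text{edges }uv}\bigl(y_uz_v^{\alpha-1}+y_vz_u^{\alpha-1}\bigr)\leq\tau\sum_vz_v^{\alpha}.
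\end{equation}

Call $u$ \emph{heavy} if $\sqrt d\leq\alpha z_u$, and \emph{light} otherwise. A heavy vertex has $y_u>0$, so at least $h-d$ of its allotted edges lie inside $W\setminus Z$. Let $uv$ be such an edge, and $t=z_v/z_u$. We have $y_u\geq(1-\alpha)z_u$ and $y_v\geq z_v-\alpha z_u$, and convexity gives $t^{\alpha-1}\geq1+(1-\alpha)(1-t)$. The term of $uv$ in \eqref{eq:edges} is therefore at least
\[
z_u^{\alpha}\bigl((1-\alpha)t^{\alpha-1}+t-\alpha\bigr)\geq z_u^{\alpha}\bigl(1-2\alpha+(1-\alpha)^2\bigr)\geq(2-4\alpha)z_u^{\alpha}.
\]
Since $(h-d)(2-4\alpha)\geq(1+\alpha)\tau$, inequality \eqref{eq:edges} yields
\[
\alpha\sum_{u\text{ heavy}}z_u^{\alpha}\leq\sum_{u\text{ light}}z_u^{\alpha}\leq n\bigl(\sqrt d/\alpha\bigr)^{\alpha}.
\]
So $\sum_vz_v^{\alpha}=O(nd^{\alpha/2})$, where the implied constants here and below depend only on $\alpha$. As $y_v\leq d$ and $y_v\leq z_v$, it follows that $\sum_vy_v^2=O(nd^{2-\alpha/2})$.

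If $y_v>0$, then $\delta_v\geq h-d\geq D/2$. The fraction in Lemma \ref{lem:random} is thus at most $4y_v^2/D$ for every $v$, and these fractions sum to $O(nd^{-\alpha/2})$. Combining Lemma \ref{lem:random} with \eqref{eq:order} and \eqref{eq:Z}, we get
\[
dn\geq dn-\frac{n}{1+\alpha}+\theta\Bigl(n-\frac{n}{\sqrt d}\Bigr)-O(nd^{-\alpha/2}).
\]
This is false for large $d$, because $\theta>1/(1+\alpha)$.
\end{proof}

Let $d$ be as in the lemma, and let $H$ be anchored with $n$ free vertices. As long as a free vertex remains, perform the first of the following steps that applies.
\begin{enumerate}
\item If the graph is not reduced, apply Lemma \ref{lem:reduce}.
\item If it has a cut $Q$ with $2\leq|Q|<s$, delete all the edges of $Q$ but one. The graph remains anchored by the minimality of $Q$, and the last edge becomes a bridge.
\item Otherwise, the graph is $s$-reduced. Apply Lemma \ref{lem:pay} to the set $S$ given by Lemma \ref{lem:sparse}.
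\end{enumerate}
The process terminates, since each step lowers one of the numbers of free vertices, of edges, and of edges between free vertices, and raises none.

Steps of the third kind delete at most $hn$ edges in total. To count the steps of the second kind, consider the set of edges that are not bridges. This set never gains an element. Its rank is at most $dn$, and equals $\rho(H)$ minus the number of bridges, so it drops at each step of the second kind. There are therefore at most $dn$ such steps, and
\[
\lambda(H)\leq(h+sd)\,n.
\]
As $d\to\infty$, the ratio $(h+sd)/d^2$ tends to $(1+\alpha)^2/(4-8\alpha)$. Since $\alpha$ can be taken arbitrarily small, the proof of Theorem \ref{thm:discard} is complete.

\end{document}
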